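# Low-Order Basis Functions for Pathwise Optimization

Claude

*Autonomous unpublished manuscript*

The pathwise optimization (PO) method of Desai, Farias, and Moallemi bounds the value of an optimal stopping problem by optimizing over the martingales generated by a set of basis functions. Its guarantees depend on how well that basis approximates the unknown value function. We ask what it achieves with a basis chosen blindly, namely all functions of at most $k$ out of $n$ assets. For every option on the maximum of independent Markov assets, we show that the relative error is $O(k^{-1}\log k)$, regardless of the number of assets, the number of exercise dates, and the dynamics. The same rate holds in absolute terms for barrier max-calls and, with polynomials of degree $k$, for baskets of correlated Black–Scholes assets. On a class of bounded payoffs, we then determine up to universal constants the worst-case error of PO and of the two linear programs it is known to dominate. The error is $k^{-1}\log k$ for PO and $\min\{1,k^{-1}\log(k\mathsf T)\}$ for smoothed approximate linear programming, where $\mathsf T$ is the effective horizon. For approximate linear programming it does not tend to zero.

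*Key words*: optimal stopping; martingale duality; approximate linear programming; basis functions; Bermudan options

## 1. Introduction

Suppose that $n$ assets evolve as Markov chains with joint state $x_t=(x_t^1,\dots,x_t^n)$, and that an option pays $g(x_t)$ when exercised. With discount factor $\alpha$, its price is

$$v^*=\sup_\tau \mathsf E[\alpha^\tau g(x_\tau)].$$

For large $n$ one settles for bounds on $v^*$. Desai et al. (2012b) compare three convex programs that turn a linear space of functions into an upper bound:

- *Approximate Linear Programming (ALP).* Minimize the mean of a function that satisfies the Bellman inequality at every state (de Farias and Van Roy 2003).
- *Smoothed ALP (SALP).* Allow the inequality to be violated, at a price (Desai et al. 2012a).
- *Pathwise Optimization (PO).* Minimize the dual bound of Rogers (2002) and Haugh and Kogan (2004) over the martingales generated by the space.

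They prove that PO is at least as tight as SALP, and SALP at least as tight as ALP. They also bound the error of PO by the distance from the value function to the space, times a factor that grows as the square root of the horizon. They remark that generic bases, such as monomials of low degree, tend to perform well. Their theory does not explain this, because it gives no estimate of that distance. Nor does it say whether the three methods differ by much.

Say that a function has *order* $k$ if it is a sum of terms that each involve at most $k$ assets. We ask: **what order does each method need for a given accuracy?** Our contributions are as follows.

- *Guarantees for Generic Bases.* These bounds assume nothing about the value function, and depend on neither the number of assets nor the number of exercise dates.

  1. For every max-option on independent Markov assets, PO of order $k$ has relative error $O(k^{-1}\log k)$. No rate faster than $k^{-3/2}$ is possible.
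  2. For the barrier max-call on independent assets that Desai et al. (2012b) use as a benchmark, the absolute error is $O(k^{-1}\log k)$.
  3. The same holds for Black–Scholes basket options with arbitrary correlation, using polynomials of degree $k$ in the log prices.

- *A Sharp Comparison.* On a class of bounded payoffs defined in §5, we obtain the following, with matching upper and lower bounds up to universal constants. Here $\mathsf T=1/(1-\alpha)$.

| Method | Worst-case error at order $k$ | Order needed for a small error $\epsilon$ (large $n$) |
|---|---|---|
| PO | $k^{-1}\log k$ | $\epsilon^{-1}\log(1/\epsilon)$ |
| SALP | $\min\{1,\,k^{-1}\log (k\mathsf T)\}$ | $\epsilon^{-1}\log(\mathsf T/\epsilon)$ |
| ALP | $1$ | $n$ |

Earlier guarantees for dual bounds are typically stated in terms of the error in approximating the value function or an optimal martingale (Chen and Glasserman 2007, Belomestny 2013, Alfonsi et al. 2024). The closest work is that of Lelong (2018), who optimizes over a Wiener chaos and controls the gap by the truncation error of the unknown Doob martingale. Our Theorem 3 gives an explicit rate for his method as well. Gonon (2024) and Ye and Wong (2025) show that neural networks of size polynomial in $n$ and $1/\epsilon$ suffice for a fixed set of exercise dates. Their dependence on $\epsilon$ is better than ours, but their architectures are nonlinear and lead to nonconvex programs. Goldberg and Chen (2018) obtain dimension-free accuracy by deeply nested simulation, with no basis. Soheili et al. (2026) study a further relaxation of ALP and compare it with PO. We know of no earlier rate for a generic linear basis that is uniform in both dimension and horizon, and of no earlier separation of the three methods by required order.

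Several tools are borrowed. Applying a noise operator to a single function and then truncating it is the method of Feldman et al. (2020), who build on Cheraghchi et al. (2012). They obtain $L^1$ approximations of degree $O(\epsilon^{-1}\log\epsilon^{-1})$ to self-bounding functions, with a lower bound of order $\epsilon^{-1}$. What we add is that the noise operator preserves supermartingales, so that PO pays each of the two errors once, rather than once per date. The threshold argument in §4.2 is that of Samuel-Cahn (1984). In §5 we use the classical links between linear codes, $k$-wise independence, and one-sided polynomial approximation (Alon et al. 1986, Bazzi 2009).

## 2. Formulation

Let $\{x_t\}$ be a Markov chain with natural filtration $\{\mathcal F_t\}$, and let $\pi_t$ be the law of $x_t$. Write $P\colon L^2(\pi_{t+1})\to L^2(\pi_t)$ for the one-step expectation operator. Relations between functions hold almost everywhere. We treat two settings together.

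- *Finite horizon.* The state $x_0$ is fixed and the last date is $d$. Discounting is absorbed into the payoff, so $\alpha=1$. The space $\mathcal P$ consists of sequences $J=(J_t)$ with $J_t\in L^2(\pi_t)$ and $J_t=0$ for $t>d$.
- *Stationary.* The chain is time homogeneous, $\pi_t=\pi$ for all $t$, and $\alpha<1$. The space $\mathcal P$ is $L^2(\pi)$, and $J_t=J$ for all $t$.

The payoff is a nonnegative $g\in\mathcal P$. The value function is the unique $J^*\in\mathcal P$ with $J_t^*=\max\{g_t,\alpha PJ^*_{t+1}\}$, and $v^*=\mathsf E J_0^*(x_0)$. We call $J\in\mathcal P$ *excessive* if $J_t\ge\alpha PJ_{t+1}$ for all $t$.

### 2.1. The Pathwise Bound

For $J\in\mathcal P$, define

$$M_t^J\triangleq\sum_{u=1}^t\alpha^u\big(J_u(x_u)-PJ_u(x_{u-1})\big),\qquad Z_t^J\triangleq\alpha^tg_t(x_t)-M_t^J,\qquad U(J)\triangleq\mathsf E\sup_{t\ge0}Z_t^J .$$

The martingale $M^J$ has finite norm $\|M^J\|\triangleq(\sup_t\mathsf E[(M^J_t)^2])^{1/2}$. We write $M^*$ for $M^{J^*}$. Optional sampling gives weak duality, $\mathsf E[\sup_tZ^J_t\mid x_0]\ge J_0^*(x_0)$. The PO method minimizes $U$ over a subspace of $\mathcal P$.

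### 2.2. Low-Order Functions

A *grading* is a family of mutually orthogonal projections $\Pi_0,\Pi_1,\dots$ on each $L^2(\pi_t)$, the same for all $t$ in the stationary setting. They must sum to the identity, $\Pi_0$ must be the mean, and

$$\Pi_iP=P\Pi_i\ \text{ for all } i,\qquad N_s\triangleq\sum_i e^{-si}\,\Pi_i\ \text{ preserves nonnegativity for all } s\ge0. \tag{1}$$

These operators act on $\mathcal P$ date by date. Define

$$\mathcal V_k\triangleq\{J\in\mathcal P:\Pi_iJ=0\text{ for all }i>k\},\qquad v_k^{\mathsf{PO}}\triangleq\inf_{J\in\mathcal V_k}U(J).$$

We use two classical decompositions (see O'Donnell 2014, Chaps. 8 and 11).

**Example 1 (Independent Components).** Let $x^1,\dots,x^n$ be independent Markov chains. Let $A_j$ integrate out the $j$th component against its marginal law, and set

$$\Pi_i=\sum_{|S|=i}\ \prod_{j\in S}(I-A_j)\prod_{j\notin S}A_j,\qquad L\triangleq\sum_{j}(I-A_j)=\sum_i i\,\Pi_i .$$

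Then $\mathcal V_k$ consists of the functions of order $k$. The kernel $P$ is a product whose $j$th factor carries the law of $x^j_t$ to that of $x^j_{t+1}$, so $A_jP=PA_j$. Moreover,

$$N_s=e^{-sL}=\prod_j\big(e^{-s}I+(1-e^{-s})A_j\big),$$

so (1) holds. If each component has at most $q$ states, then $\mathcal V_k$ has dimension at most $(nq)^k$ per date.

**Example 2 (Brownian Motion).** Let $x_t$ be a standard multidimensional Brownian motion observed at calendar time $\delta t$, for $t\le d$. Define the Hermite polynomials by $\exp(a\cdot x-|a|^2\delta t/2)=\sum_\beta a^\beta H_\beta(x,t)/\beta!$, and let $\Pi_i$ project onto those with $|\beta|=i$. Then $\mathcal V_k$ consists of polynomials of degree at most $k$ at each date. Each $H_\beta(x_t,t)$ is a martingale, so $\Pi_iP=P\Pi_i$. Positivity follows from Mehler's formula,

$$N_sf(x)=\mathsf E f\big(e^{-s}x+\sqrt{1-e^{-2s}}\,x'\big),\qquad x'\sim\pi_t .$$

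## 3. Smoothing the Value Function

We construct a good element of $\mathcal V_k$ by smoothing an excessive function and then truncating it. The construction is used only in the analysis, since PO optimizes over all of $\mathcal V_k$. We first record three elementary facts.

**Lemma 1.** *Let $J,J'\in\mathcal P$.*

(i) *If $J$ is excessive, then $U(J)\le \mathsf EJ_0(x_0)+\mathsf E\sup_t\alpha^t(g_t-J_t)(x_t)$.*

(ii) $U(J)\le U(J')+2\|M^{J-J'}\|$.

(iii) *If $J$ and $J'$ are excessive and $|J-J'|\le b$, then $\|M^{J-J'}\|^2\le 2b\,\mathsf E[J_0(x_0)+J_0'(x_0)]$.*

PROOF. Put $a_t^J=\alpha^t(J_t-\alpha PJ_{t+1})(x_t)$. Part (i) follows from the identity

$$Z_t^J=J_0(x_0)+\alpha^t(g_t-J_t)(x_t)-\sum_{u<t}a_u^J .$$

Part (ii) follows from Doob's $L^2$ inequality.

For (iii), let $Y_t=\alpha^t(J_t-J'_t)(x_t)$ and $\bar Y_t=\mathsf E[Y_{t+1}\mid\mathcal F_t]$. Since $\sum_t\mathsf EY_t^2<\infty$,

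$$\|M^{J-J'}\|^2=\sum_{t\ge0}\mathsf E[Y_{t+1}^2-\bar Y_t^2]\le\sum_{t\ge0}\mathsf E[Y_t^2-\bar Y_t^2]\le2b\sum_{t\ge0}\mathsf E|a_t^J-a_t^{J'}| .$$

The $a_t^J$ are nonnegative and their means telescope to $\mathsf EJ_0(x_0)$. The same holds for $J'$. □

Taking $J=J^*$ and $J'=0$ in (iii) shows that

$$g\le b\quad\Longrightarrow\quad\|M^*\|\le\sqrt2\,b. \tag{2}$$

**Lemma 2 (Smoothing).** *Let $J$ be excessive, $R\in\mathcal V_k$, and $s\ge0$. Then*

$$v_k^{\mathsf{PO}}\le\mathsf EJ_0(x_0)+\mathsf E\sup_t\alpha^t(g_t-N_sJ_t)(x_t)+2e^{-s(k+1)}\|M^{J-R}\| .$$

*In particular,*

$$v_k^{\mathsf{PO}}-v^*\le\mathsf E\sup_t\alpha^t(g_t-N_sg_t)(x_t)+2e^{-s(k+1)}\|M^*\| . \tag{3}$$

PROOF. By (1), $N_sJ_t-\alpha PN_sJ_{t+1}=N_s(J_t-\alpha PJ_{t+1})\ge0$. Thus $N_sJ$ is excessive, and it has the same initial mean as $J$. By Lemma 1(i), $U(N_sJ)$ is at most the sum of the first two terms.

Because the projections are orthogonal and commute with $P$, every $V\in\mathcal P$ satisfies

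$$\|M^V\|^2=\sum_{t\ge1}\alpha^{2t}\big(\|V_t\|_2^2-\|PV_t\|_2^2\big)=\sum_i\|M^{\Pi_iV}\|^2. \tag{4}$$

Let $\hat J=\sum_{i\le k}e^{-si}\Pi_iJ\in\mathcal V_k$. Then $N_sJ-\hat J=\sum_{i>k}e^{-si}\Pi_i(J-R)$, so (4) gives

$$\|M^{N_sJ-\hat J}\|\le e^{-s(k+1)}\|M^{J-R}\|.$$

Lemma 1(ii) now yields the first claim. For (3), take $J=J^*$ and $R=0$, and use $N_sJ^*\ge N_sg$. □

Neither term in (3) is a sum over exercise dates. The first involves only the payoff, which is known. The value function enters only through $\|M^*\|$, so no regularity of $J^*$ or of the exercise boundary is needed.

## 4. Guarantees for Generic Bases

### 4.1. General Payoffs

In the setting of Example 1, $Lg(x)$ is the expected drop in payoff from redrawing one component, summed over the components. Define

$$\Gamma\triangleq\mathsf E\sup_t\alpha^t(Lg_t)^+(x_t).$$

**Theorem 1.** *With independent components, in either setting,*

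$$v_k^{\mathsf{PO}}-v^*\le\frac{\Gamma\log(k+1)+2\|M^*\|}{k+1}.$$

PROOF. Since $N_s=e^{-sL}$,

$$g_t-N_sg_t=\int_0^sN_uLg_t\,du. \tag{5}$$

Form a process $x^{(u)}$ by replacing the entire path of each component with an independent copy, independently with probability $1-e^{-u}$. Then $x^{(u)}$ has the same law as $x$. For every $t$,

$$\alpha^tN_uLg_t(x_t)=\mathsf E\big[\alpha^tLg_t(x_t^{(u)})\,\big|\, x\big]\le\mathsf E\Big[\sup_{t'}\alpha^{t'}(Lg_{t'})^+(x^{(u)}_{t'})\,\Big|\,x\Big],$$

where we condition on the whole path $x$. The right side does not depend on $t$ and has mean $\Gamma$. Hence the first term of (3) is at most $s\Gamma$. Take $s=\log(k+1)/(k+1)$. □

Although $L$ has $n$ terms, $\Gamma$ is often bounded. Suppose $g(x)=\max_c\sum_jg^{c,j}(x^j)$ is the best of several portfolios with nonnegative terms. Keeping the maximizing $c$ fixed gives $g-A_jg\le g^{c,j}$, so $Lg\le g$. A common factor $x^0$ can be treated as one more component: if $g=\max_jg^j(x^0,x^j)$ with $g^j\ge0$, then $Lg\le2g$.

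**Corollary 1.** *Consider a finite-horizon max-call on independent Markov assets, with strike $K$, up-and-out barrier $B>K$, and a nonnegative interest rate. Let each component consist of one price and the indicator that this price has reached the barrier. For all $n$ and $d$,*

$$v_k^{\mathsf{PO}}-v^*\le2(B-K)\,\frac{\log(k+1)+\sqrt2}{k+1}.$$

PROOF. Let $q_t^j$ be the probability that asset $j$ has reached the barrier by date $t$, and let $Q_t=\sum_jq_t^j$. Let $\chi_t$ indicate that the option is still alive.

Where $\chi_t=0$ we have $Lg_t\le0$. Where $\chi_t=1$, every asset $j$ other than a fixed maximizer satisfies $A_jg_t\ge(1-q_t^j)g_t$. Therefore $Lg_t\le(B-K)(1+Q_t)\chi_t$.

Independence gives $\mathsf P(\chi_t=1)\le e^{-Q_t}$. The event $\{\max_tQ_t\chi_t>a\}$ requires the option to be alive at the first date with $Q_t>a$, so its probability is at most $e^{-a}$. Thus $\Gamma\le2(B-K)$. Apply Theorem 1 and (2). □

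### 4.2. Options on the Maximum

For heavy-tailed payoffs, both $\Gamma$ and $\|M^*\|$ may be far larger than the price. For max-options we can remove this dependence, because the large values of the payoff can be handled one asset at a time.

**Theorem 2.** *In the finite-horizon setting with independent components, let $g_t(x)=\max_jg_t^j(x^j)$ with $g^j\ge0$. For every $k\ge1$,*

$$v_k^{\mathsf{PO}}\le\Big(k^{3/(2k)}+\frac5k\Big)v^*=\Big(1+O\Big(\frac{\log (k+1)}k\Big)\Big)v^* .$$

*Conversely, for every $k\geq 1$ there is such a problem with $v^*>0$ and $v_k^{\mathsf{PO}}\ge(1+c\,k^{-3/2})v^*$, where $c>0$ is universal.*

PROOF. The case $v^*=0$ is trivial, so normalize $v^*=1$.

*Step 1: Single-asset options.* Let $V^{j,\lambda}$ be the value function for the payoff $(g^j-\lambda)^+$. It depends only on component $j$, as does its optimal stopping time $\tau_j$. The events $E_j=\{g^j_{\tau_j}(x^j_{\tau_j})>\lambda\}$ are therefore independent. Let $p$ be the probability of their union.

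Stop at the first $\tau_j$ for which $E_j$ occurs, or at $d$ if there is none. This rule earns at least $\lambda$ on the union. If only $E_j$ occurs, it also earns the excess of $g^j$ over $\lambda$. Hence

$$1\ge p\lambda+(1-p)\sum_jV_0^{j,\lambda}.$$

For $\lambda>1$ this forces $\sum_jV_0^{j,\lambda}\le1$. By continuity, the same holds for $\lambda=1$. Write $V^j=V^{j,1}$, and set

$$R=\sum_jV^j,\qquad W=\sum_{i\ne j}V^iV^j .$$

Both are excessive, the second by independence. Also $R\in\mathcal V_1$, $R_0\le1$, $W_0\le1$, and $g\le1+R$.

*Step 2: An excessive function close to $R$.* For $t\le d$, define

$$J=\min\Big\{J^*+\frac{W}{4k},\ 1+R\Big\}.$$

This is excessive, $J\ge g$, and $J_0\le1+1/(4k)$.

Let $\omega=R-\max_jV^j\ge 0$. Since $J^*\ge V^j$ for every $j$, we have $J^*-R\ge-\omega$. Also $W=R^2-\sum_j(V^j)^2\ge R\omega\ge\omega^2$. Therefore

$$J^*+\frac W{4k}-R\ge\frac{\omega^2}{4k}-\omega\ge-k .$$

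Thus $|J-R|\le k$, and Lemma 1(iii) gives $\|M^{J-R}\|^2\le9k/2$.

*Step 3: Smoothing.* For each $j$ we have $N_sJ\ge N_sg^j\ge e^{-s}g^j$, so $N_s(e^sJ)\ge g$. Lemma 2, applied to $e^sJ$ and $e^sR$, yields

$$v_k^{\mathsf{PO}}\le e^s\Big(1+\frac1{4k}\Big)+3\sqrt{2k}\,e^{-sk}.$$

Take $s=3\log k/(2k)$. Since $e^s<2$ and $1/2+3\sqrt2<5$, the upper bound follows.

*Step 4: The lower bound.* Let $n\in\{k+1,k+2\}$ be even, and let $d=2$. At date 1, component $j$ shows a fair bit $y^j$, and $g_1^j=n/2$. At date 2, $g^j_2$ equals $1/\eta$ with probability $\eta y^j$ and is zero otherwise. With $|y|=\sum_jy^j$, we have $J_1^*(y)\to\max\{n/2,|y|\}$ as $\eta\to0$. Set $g_0^j=\mathsf EJ_1^*$, so that $v^*=\mathsf EJ_1^*\le n$.

Let $f=\pm(-1)^{|y|}$, and let $\tau\ge1$ be optimal from date 1. For $J\in\mathcal V_k$ we have $\mathsf E[fM_1^J]=0$, because $n>k$. Hence

$$U(J)\ge\mathsf E\Big[\frac{1-f}2Z_0^J+\frac{1+f}2Z_\tau^J\Big]=v^*+\frac12\mathsf E[fJ_1^*].$$

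Summing by parts twice gives

$$\big|\mathsf E[(-1)^{|y|}\max\{n/2,|y|\}]\big|=2^{-n}\binom{n-2}{n/2-1},$$

which is of order $n^{-1/2}$. Choose the sign of $f$ accordingly and take $\eta$ small. □

### 4.3. Correlated Assets and Polynomial Bases

In the setting of Example 2, let

$$X_t^j=\exp\big(a_j\cdot x_t-|a_j|^2\delta t/2\big),\qquad 1\le j\le n,$$

be normalized discounted Black–Scholes prices. The vectors $a_j$ are arbitrary. We may assume that they span the state space, so that $\mathcal V_k$ consists of polynomials in the log prices. Let $\kappa=\max_j|a_j|^2\delta d$ be the largest total variance.

**Theorem 3.** *Let $g_t=\psi_t(X_t)$, where each $\psi_t\ge0$ is convex and $|\psi_t(X)-\psi_t(X')|\le\sum_jw_j|X^j-X'^j|$. With $\bar w=\sum_jw_j$,*

$$v_k^{\mathsf{PO}}-v^*\le2\bar w\sqrt{\kappa(1+\kappa)e^\kappa}\ \frac{1+\log(k+1)}{k+1}.$$

PROOF. By Mehler's formula and Jensen's inequality, $N_sg_t\ge\psi_t(N_sX_t)$. Hence

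$$g_t-N_sg_t\le\sum_jw_j|X_t^j-N_sX_t^j| .$$

By (1), each $X^j-N_sX^j$ is a martingale. Since $\|\Pi_iX_d^j\|_2^2\le\kappa^i/i!$, its terminal second moment is at most

$$\sum_i(1-e^{-si})^2\frac{\kappa^i}{i!}\le s^2\kappa(1+\kappa)e^\kappa .$$

By Doob's inequality, the first term of (3) is at most $2s\bar w\sqrt{\kappa(1+\kappa)e^\kappa}$.

Now view $J^*_t$ as a function of $X$. One-step price ratios are positive, independent of the past, and have mean one. By backward induction, $J_t^*$ satisfies the same Lipschitz condition as $\psi_t$. Thus

$$\|M^*\|^2\le\sum_{t=1}^d\mathsf E\big[(J_t^*(X_t)-J_t^*(X_{t-1}))^2\big]\le\bar w\sum_jw_j\mathrm{Var}(X_d^j)\le\bar w^2\kappa e^\kappa .$$

Take $s=\log(k+1)/(k+1)$ in (3). □

For a call or put on a basket, one may take $\bar w$ to be the initial value of the basket. The bound is then the same for one asset as for a thousand. The martingales used are polynomials of degree at most $k$ in the Brownian increments, so the bound also covers the method of Lelong (2018).

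This accuracy can be reached by sampling. The increments of $H_\beta(x_t,t)$, for $1\le|\beta|\le k$, form an explicit orthogonal family of size $D\le d\binom{n+k}k$. Normalize them. By (4), the weights of the martingale constructed above lie in the Euclidean ball of radius $\varrho=\bar w\sqrt{\kappa e^\kappa}$. By Doob's inequality, one path yields a subgradient with second moment at most $4D$. Averaged projected subgradient descent on $S$ paths therefore adds an expected error of at most $2\varrho\sqrt{D/S}$ (Nemirovski et al. 2009).

## 5. Comparison with the Linear Programs

We now work in the stationary setting of Example 1, with effective horizon $\mathsf T=1/(1-\alpha)$. Define

$$v_k^{\mathsf{SALP}}\triangleq\inf\big\{\mathsf E_\pi J+\mathsf T\,\mathsf E_\pi\zeta:\ J\in\mathcal V_k,\ \zeta\ge0,\ J+\zeta\ge\max\{g,\alpha PJ\}\big\}.$$

Define $v_k^{\mathsf{ALP}}$ in the same way with $\zeta=0$. Desai et al. (2012b, Theorem 5) prove, for any basis, that

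$$v^*\le v^{\mathsf{PO}}\le v^{\mathsf{SALP}}\le v^{\mathsf{ALP}}. \tag{6}$$

Let $\mathcal G$ be the class of problems with any number of independent, finite, irreducible, aperiodic components, and with

$$0\le g\le1,\qquad Lg\le1 .$$

By §4.1, it contains all max-options and best-of-portfolio options with payoffs in $[0,1]$. For each method $\mathsf X$, let $e^{\mathsf X}(k,\alpha)=\sup_{\mathcal G}(v_k^{\mathsf X}-v^*)$.

In practice the payoff is itself used as a basis function. To allow for this, let $\mathcal V_k^+$ be the space of functions that agree with some member of $\mathcal V_k$ on $\{g=0\}$. It contains $\mathcal V_k$ and every function of $g$.

**Theorem 4.** *For $k\ge2$ and $1/2\le\alpha<1$, up to universal constant factors,*

$$e^{\mathsf{PO}}(k,\alpha)\asymp\frac{\log k}k,\qquad e^{\mathsf{SALP}}(k,\alpha)\asymp\min\Big\{1,\frac{\log(k\mathsf T)}k\Big\},\qquad e^{\mathsf{ALP}}(k,\alpha)\asymp1 .$$

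*The lower bounds are attained with $O(k)$ components of at most four states each. They remain valid when $\mathcal V_k$ is replaced by $\mathcal V_k^+$.*

The proof occupies the rest of this section.

### 5.1. Upper Bounds

The bound for PO follows from Theorem 1 and (2). The constant function $1$ is feasible for both linear programs, so their errors are at most one.

For SALP, let $J'=N_sJ^*+s$. This function is excessive, and $J'\ge N_sg+s\ge g$ by (5). Let $J=\sum_{i\le k}\Pi_iJ'$. Then

$$\mathsf E_\pi|J-J'|\le\|J-J'\|_2\le e^{-s(k+1)}.$$

The function $J$ is feasible with slack $\zeta=|J-J'|+P|J-J'|$, so

$$v_k^{\mathsf{SALP}}-v^*\le s+2\mathsf Te^{-s(k+1)}.$$

Take $s=\log(k\mathsf T)/(k+1)$.

SALP thus uses essentially the same function as PO, but pays for the truncation $\mathsf T$ times. The examples below show that no other function avoids this cost.

### 5.2. Sets That Low-Order Functions Cannot Detect

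Let $m=80k$, and let $\mu$ be the uniform law on $\{0,1\}^m$, viewed as a vector space modulo 2. Here $L$ and $\Pi_i$ refer to $\mu$, and $\mathrm{dist}$ is Hamming distance.

Choose $r=\lceil k\log_2(80e)\rceil$ independent uniform vectors. A given nonzero vector is orthogonal to all of them with probability $2^{-r}$, and fewer than $(80e)^k$ nonzero vectors have weight at most $k$. So there is a subspace $\mathcal C$, with $|\mathcal C|\le2(80e)^k$, whose orthogonal complement contains no such vector.

Call a set or function *invariant* if it is unchanged by translations in $\mathcal C$. The Fourier expansion of an invariant $f$ is supported on $\mathcal C^\perp$, so $\Pi_if=0$ for $1\le i\le k$. Consequently,

$$\mathsf E_\mu[fV]=\mathsf E_\mu f\ \mathsf E_\mu V\ \text{ for all $V$ of order } k,\qquad\mathsf E_\mu[fLf]\ge k\,\mathrm{Var}_\mu f. \tag{7}$$

**Lemma 3.** *For each integer $1\le\ell\le k$, there is an invariant set $\mathcal B$ with $\mu(\mathcal B)\ge2^{-5\ell-6}$ such that the invariant function $\xi(y)=(\ell-\mathrm{dist}(y,\mathcal B))^+$ satisfies*

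$$\mathsf E_\mu\xi\le\ell/16,\qquad|L\xi|\le m/2 .$$

PROOF. Let $\beta_j$ be the measure of $\mathcal C_j=\{y:\mathrm{dist}(y,\mathcal C)\le j\}$. Then $\beta_0\ge2^{-m}$. Hoeffding's inequality gives $\beta_{20k}\le|\mathcal C|e^{-10k}\le1/16$.

The interval $[0,20k]$ contains at least $16k/\ell$ consecutive blocks of length $\ell$, and $\beta$ grows by a total factor of at most $2^{80k}$. So some $j\le20k-\ell$ satisfies $\beta_{j+\ell}\le2^{5\ell}\beta_j$.

Let $q=\lfloor1/(16\beta_{j+\ell})\rfloor\ge1/(32\beta_{j+\ell})$, and let $\mathcal B$ be the union of $q$ independent uniform translates of $\mathcal C_j$. This set is invariant, and for every outcome $\mu(\xi>0)\le q\beta_{j+\ell}\le1/16$. Its expected measure is

$$1-(1-\beta_j)^q\ge q\beta_j/2\ge2^{-5\ell-6},$$

so some outcome is large enough. Finally, flipping one bit changes $\xi$ by at most one, which bounds $|L\xi|$. □

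**Lemma 4.** *If $k\ge2^{11}$ and $\ell=\lfloor(\log_2k-6)/5\rfloor$, there are invariant functions $\gamma$ and $f$ with*

$$0\le\gamma\le1,\quad L\gamma\le1,\quad|f|\le1,\quad\mathsf E_\mu f=0,\quad\mathsf E_\mu[f\gamma]\ge\frac\ell{2m}.$$

PROOF. Take $\mathcal B$ and $\xi$ from Lemma 3, so that $k\mu(\mathcal B)\ge1$. Run the continuous-time walk with generator $-L$. Let $\tau_{\mathcal B}$ be its hitting time of $\mathcal B$, and put $\varphi(y)=\mathsf E_y[e^{-\tau_{\mathcal B}}]$.

The function $\varphi$ is invariant and attains its maximum value, one, on $\mathcal B$. Hence $h=\varphi+L\varphi$ is nonnegative on $\mathcal B$. It vanishes elsewhere by the backward equation.

Let $\bar\varphi=\mathsf E_\mu\varphi=\mathsf E_\mu h$. By (7),

$$(1-\bar\varphi)^2\le k\mu(\mathcal B)(1-\bar\varphi)^2\le k\,\mathrm{Var}_\mu\varphi\le\mathsf E_\mu[\varphi(h-\varphi)]\le\bar\varphi .$$

Thus $\bar\varphi\ge1/3$. Since $\xi=\ell$ on $\mathcal B$,

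$$\mathsf E_\mu[\varphi L\xi]=\mathsf E_\mu[\xi(h-\varphi)]\ge\ell\bar\varphi-\ell/16\ge\ell/4 .$$

Set $\gamma=1-\varphi$ and $f=-2L\xi/m$. Then $L\gamma=\varphi-h\le1$, and the other claims follow. □

### 5.3. Lower Bound for PO

We may assume $k\ge2^{11}$, because for smaller $k$ the instance built for $2^{11}$ serves. Take $\gamma$ and $f$ from Lemma 4. Put

$$\phi=\frac{1+\gamma}4,\qquad b=\alpha^2\,\mathsf E_\mu\phi,\qquad\theta=\frac\alpha{1+\alpha}.$$

Let the vectors $y_t\in\{0,1\}^m$ be independent and uniform, and let component $j$ be the pair $(y_t^j,y_{t-1}^j)$. One further component is a clock $z_t$. It moves from $0$ to $1$ with probability $1-\alpha$ and otherwise stays at $0$. From $1$ it follows $1\to2\to3\to0$. The payoff and the value function are as follows.

| $z_t$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $g$ | $0$ | $b$ | $0$ | $\phi(y_{t-1})$ |
| $J^*$ | $\theta b$ | $b$ | $\alpha\phi(y_t)$ | $\phi(y_{t-1})$ |

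The last row solves the Bellman equation, because $\theta=\alpha(1-\alpha+\alpha\theta)$ and $\theta b\le1/4\le\phi$. The problem lies in $\mathcal G$, since the clock contributes at most $1/2$ to $Lg$ and the bits at most $1/4$.

Fix $J\in\mathcal V_k^+$ and an initial state with $z_0=0$. Let $\nu$ be the first time the clock shows $1$, so that $\mathsf E\alpha^\nu=\theta$. Writing $f$ for $f(y_{\nu+1})$,

$$\sup_tZ_t^J\ge\frac{1-f}2Z_\nu^J+\frac{1+f}2Z_{\nu+2}^J .$$

By optional sampling, both $Z_\nu^J$ and $Z_{\nu+2}^J$ have mean $\theta b=J^*(x_0)$. Since $f$ has mean zero and is independent of $\mathcal F_\nu$, we have $\mathsf E[fZ_\nu^J]=0$ and

$$\mathsf E[fM_{\nu+2}^J]=\mathsf E[fM_{\nu+1}^J]=\mathsf E[\alpha^{\nu+1}fJ(x_{\nu+1})]=0 .$$

The last equality follows from (7). Indeed, the payoff vanishes when the clock shows $2$, so given $\mathcal F_\nu$, $J(x_{\nu+1})$ is a function of order $k$ of $y_{\nu+1}$. Therefore

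$$\mathsf E\Big[\sup_tZ_t^J\,\Big|\,x_0\Big]-J^*(x_0)\ge\frac{\theta\alpha^2}2\,\mathsf E_\mu[f\phi]\ge\frac\ell{192m}.$$

The clock shows $0$ with stationary probability $1/(4-3\alpha)\ge2/5$, and weak duality applies at all other states. Hence $U(J)-v^*\ge\ell/(480m)$, which is of order $k^{-1}\log k$.

### 5.4. Lower Bounds for SALP and ALP

Fix $1\le\ell\le k$, and take $\mathcal B$ and $\xi$ from Lemma 3. The state is now $(z,y)$. The component $z\in\{0,1\}$ is a fair coin tossed afresh at each step. Each bit of $y\in\{0,1\}^m$ is redrawn with a small probability $\eta>0$ at each step. The payoff is

$$g(z,y)=z\,\xi(y)/m .$$

The problem lies in $\mathcal G$, because $Lg\le\ell/(2m)+1/2\le1$. Pathwise,

$$\sup_t\alpha^t\xi(y_t)\le\xi(y_0)+\ell\sum_{t\ge1}\alpha^t\,\mathbb I\{y_t\ne y_{t-1}\},$$

and so

$$v^*\le\frac\ell m\Big(\frac1{16}+m\eta\mathsf T\Big). \tag{8}$$

Let $(J,\zeta)$ be feasible with $J\in\mathcal V_k^+$. Then $J\ge g-\zeta$, and hence

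$$J\ge\alpha PJ-\zeta\ge\alpha Pg-P\zeta-\zeta .$$

For $y\in\mathcal B$ we have $Pg\ge(1-\eta)^m\ell/(2m)$. The function $J(0,\cdot)$ has order $k$, so by (7) its mean equals its mean over $\mathcal B$. Therefore

$$\mathsf E_\pi[J;\,z=0]=\frac{\mathsf E_\pi[J;\,z=0,\,y\in\mathcal B]}{\mu(\mathcal B)}\ge\frac{(1-\eta)^m\ell}{8m}-\frac{2\,\mathsf E_\pi\zeta}{\mu(\mathcal B)} .$$

Also $\mathsf E_\pi[J;\,z=1]\ge-\mathsf E_\pi\zeta$. Add these two bounds and use (8). For $\eta$ small enough,

$$\mathsf E_\pi J+2^{5\ell+8}\,\mathsf E_\pi\zeta\ \ge\ v^*+\frac\ell{32m}. \tag{9}$$

For ALP we have $\zeta=0$. Taking $\ell=k$ in (9) gives an error of at least $1/2560$.

For SALP with $\mathsf T\ge2^{13}$, take $\ell=\min\{k,\lfloor(\log_2\mathsf T-8)/5\rfloor\}$. Then (9) gives an error of order at least $\min\{1,k^{-1}\log\mathsf T\}$. For every $\mathsf T$, (6) and §5.3 give an error of order at least $k^{-1}\log k$. The larger of these has the claimed order. This completes the proof of Theorem 4. □

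The ALP instance has $n=80k+1$ binary components. At a fixed small accuracy, ALP therefore needs an order proportional to $n$, at which $\mathcal V_k$ has exponential dimension. On all problems in $\mathcal G$ with binary components, PO reaches the same accuracy with polynomially many basis functions, and the exponent does not depend on the horizon.

## 6. Conclusion

For the payoffs considered here, the order of interaction that PO requires is set by the desired accuracy alone. In the worst case, SALP pays a logarithm of the horizon and ALP pays for the dimension. These are statements about rates. We have not optimized the constants, and the bounds are not numerically tight at the smallest orders used in practice. Two questions remain open:

- *The Exponent for Max-Options.* Theorem 2 places the worst-case relative error between $k^{-3/2}$ and $k^{-1}\log k$. We have not determined the true rate. The instance in §5.3 is not a max-option.
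- *Interacting Components.* Lemma 2 needs a positive smoothing operator that commutes with the dynamics. We do not know whether approximate commutation, as in weakly coupled chains, suffices for a bound that is free of the horizon.
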